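\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\title{Sharp Gaussian Approximation of Nearest Neighbor Counts with Many Neighbors and Many Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multisample $k$-nearest neighbor test of Dunipace (2022) rests on a central limit theorem for within-group neighbor counts in which $k$ and the number of groups $G$ are fixed. We allow any $k\le N/4$, where $N$ is the sample size, and any number of groups of comparable size. For every configuration of distinct covariates in a fixed dimension, the counts are jointly asymptotically Gaussian if and only if their standard deviations are of larger order than $1+k/G$. For samples from a continuous distribution with unbounded support, this is exactly the condition $G^2=o(kN)$. With three or more groups, one coupling brings the whitened counts within $O((k+G)/\sqrt{kN})$ of a Gaussian vector in every direction, and this rate is optimal. For $k\le N^{1-\gamma}$, the approximation holds uniformly over rectangles when $G^2\log^3G=o(kN)$, and it can fail at that boundary. At the choice $k=\lfloor 0.1N\rfloor$ used in practice, with fixed $G\ge3$ and unbounded covariates, the extremum test is correctly calibrated, but the Wald statistic does not have its nominal chi-square limit.
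\end{abstract}

\section{Introduction}

An observational comparison of several treatments is credible only if the treatment groups have similar covariate distributions. One way to check this is to link each unit to its $k$ nearest neighbors (kNN) and count the links that stay inside each group. The two-sample idea goes back to Schilling (1986) and Henze (1988), and Chen and Small (2022) adapted it to matched studies. Dunipace (2022) extended it to $G$ groups and showed that the standardized counts are jointly asymptotically Gaussian under the permutation null.

That theorem holds $k$ and $G$ fixed and gives no rate. However, power tends to improve with $k$, and the simulations in the same paper take $k=\lfloor0.1N\rfloor$. The number of groups may also be large, as when the treatments are hospitals or finely divided doses. How far can the Gaussian approximation be trusted in these settings?

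Several partial answers are available. Song and Chen (2022) treat a fixed number of groups on graphs with $O(N)$ edges, and Huang and Sen (2022) study a scalar multisample statistic. For two groups in a fixed dimension, Zhu and Chen (2024) cover the pair of within-group counts for $k=O(N^b)$ with $b<1/2$, and one weighted sum of them for $k=o(N)$. Kanekar (2025) reaches $k=o(N)$ for a two-sample count in a Poissonized model. Athreya et al.\ (2026) characterize normality of the total number of monochromatic edges under independent two-colorings. They deduce that the Poissonized two-sample count is asymptotically normal for every $k$ when the limiting sample proportions differ. None of these results describes the joint law of a growing number of counts.

We make three contributions. First, we give a necessary and sufficient condition for joint normality that covers $k$ proportional to $N$ and arbitrary growth of $G$. Second, we find the optimal rate of approximation. Third, we determine how many groups the approximation over rectangles can accommodate, which justifies the extremum test.

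Our proofs use the transport approach to Stein's method of Ledoux, Nourdin and Peccati (2015), Bonis (2020) and Fang and Koike (2023); see also Zhang and Xie (2026). Ruan (2026) obtains a single coupling that controls all coordinates of a sum of independent vectors. The additional work here is to obtain bounds free of $G$ for quadratic statistics of a random partition, together with matching lower bounds.

Section \ref{sec:setting} fixes notation and Section \ref{sec:example} shows the two ways normality can fail. Section \ref{sec:results} states the results and Section \ref{sec:summary} discusses them. Proofs are in Appendix \ref{sec:proofs}.

\section{Setting}\label{sec:setting}

Let $X_1,\dots,X_N$ be distinct points of $\R^d$, with distance measured in any norm. Set $M_{ij}=1$ if $j\ne i$ is one of the $k$ nearest neighbors of $i$, and $M_{ij}=0$ otherwise. Ties are broken without reference to treatment. Under the permutation null, the points are fixed and are divided uniformly at random into $G\ge2$ groups of sizes $n_1,\dots,n_G$. We assume throughout that, for a fixed $\theta\ge1$,
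\[
1\le k\le N/4,\qquad n_g\ge2,\qquad \frac{N}{\theta G}\le n_g\le\frac{\theta N}{G}.
\]
The points, $k$, $G$ and the $n_g$ may all change with $N$, while $d$ and $\theta$ do not. Unless stated otherwise, the constants $K,c>0$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d$ and $\theta$, and $N$ exceeds a threshold depending only on $d$ and $\theta$.

The statistics of interest are
\[
C_g=\sum_{i,j\text{ in group }g}M_{ij},\qquad U_g=\frac{C_g-\E C_g}{\sqrt{\var C_g}},\qquad U=(U_1,\dots,U_G)^\top,\qquad \Omega=\cov(U).
\]
Write $n=N/G$, $m=k/G$ and $\lambda=nm=kN/G^2$. These are the orders of the group size, of the mean number of neighbors a unit has in its own group, and of $\E C_g$.

We use $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_q$ for the $L^q$ norm, and $(x)_j$ for the falling factorial. Since the dimension of $U$ may grow, we measure how far a centered vector $Y$ is from Gaussian by
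\[
\Delta_q(Y)=\inf\ \sup_{|a|=1}\|a^\top(Y-Z)\|_q ,
\]
where the infimum is over couplings of $Y$ with $Z\sim\N(0,\cov Y)$. The same coupling must serve every direction $a$. In a fixed dimension, $\Delta_2$ is equivalent to the quadratic Wasserstein distance.

\section{Motivating example}\label{sec:example}

Suppose the points form $N/(k+1)$ distant clusters of size $k+1$, so that the neighbors of a unit are the other members of its cluster. If $N_{lg}$ units of cluster $l$ belong to group $g$, then $C_g=\sum_lN_{lg}(N_{lg}-1)$.

When $k=1$ and $G$ is large, $C_g/2$ counts the pairs that fall entirely in group $g$ and is roughly Poisson. Normality then needs a large mean, so $G^2/(kN)$ must be small. When instead the numbers of clusters and groups are fixed, $C_g$ is an affine function of a Pearson statistic and has a chi-square limit after centering and scaling. Normality then needs many clusters, so $k/N$ must be small.

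These two ratios turn out to control the error for every configuration. However, the second obstruction depends on a special feature of the example: all units are chosen as neighbors equally often. Enough variation in how often units are chosen restores the normality of $U$.

\section{Counts, limits, and tests}\label{sec:results}

\subsection{Moments of the counts}

Let $\delta_j=\sum_iM_{ij}-k$ be the centered in-degree of unit $j$, and let $V=\sum_j\delta_j^2$. Put $A=M+M^\top$, $B_{ii}=0$ and
\[
B_{ij}=A_{ij}-\frac{2k}{N-1}-\frac{\delta_i+\delta_j}{N-2},\qquad i\ne j .
\]
The rows of $B$ sum to zero. The usual splitting of a double-indexed permutation statistic into linear and quadratic parts (see Zhao et al., 1997) reads
\begin{equation}\label{eq:split}
C_g-\E C_g=\kappa_gL_g+Q_g,\qquad \kappa_g=\frac{n_g-1}{N-2},\quad L_g=\sum_{i\text{ in group }g}\delta_i,\quad Q_g=\sum_{i<j\text{ in group }g}B_{ij}.
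\end{equation}

\begin{lemma}\label{lem:moments}
Let $\sigma^2=\lambda+V/G^3$.
\begin{enumerate}
\item[(a)] We have $\max_j|\delta_j|\lesssim k$ and $\var C_g\asymp\sigma^2\lesssim\lambda(1+m)$.
\item[(b)] $\Omega$ is a diagonal matrix plus a symmetric matrix of rank at most one with entries $O(1/G)$. In particular, $\|\Omega\|_{\op}\lesssim1$.
\item[(c)] If $G\ge3$, then $\var(\sum_gx_gC_g)\ge\var(\sum_gx_gQ_g)\gtrsim\lambda|x|^2$ for all $x\in\R^G$. In particular, $\Omega$ is invertible.
\end{enumerate}
\end{lemma}
\noindent The proof is in Appendix \ref{app:moments}. Our bounds are expressed through
\[
\eps=\frac{1+m}{\sqrt\lambda}=\frac{G}{\sqrt{kN}}+\sqrt{\frac kN}\qquad\text{and}\qquad \eps_*=\frac{1+m}{\sigma}\le\eps .
\]

\subsection{Asymptotic distribution}

\begin{theorem}\label{thm:iff}
We have $\Delta_2(U)\lesssim\eps_*^{1/3}$. As $N\to\infty$, the following are equivalent:
\begin{enumerate}
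\item[(i)] $\Delta_2(U)\to0$;
\item[(ii)] $U_1$ converges in distribution to $\N(0,1)$;
\item[(iii)] $\var(C_1)/(1+k/G)^2\to\infty$.
\end{enumerate}
If $k=o(N)$, they hold if and only if $G^2=o(kN)$. If the $X_i$ form an i.i.d.\ sequence from an atomless distribution with unbounded support, then almost surely this last equivalence holds for every choice of $k\le N/4$.
\end{theorem}
\noindent The proof is in Appendix \ref{app:iff}. For fixed $k$ and $G$, with $\Omega$ converging, we recover Theorem 1 of Dunipace (2022).

We next give the rate, in the stronger form that applies to the whitened vector. For an integer $q\ge2$, put
\[
b_q=1+\frac{q}{\log(e+G/k)} .
\]

\begin{theorem}\label{thm:rate}
Let $G\ge3$ and $G^2\le kN$. For every integer $q\ge2$,
\[
\Delta_q(\Omega^{-1/2}U)\le Kq\,b_q^2(1+q\eps^2)\,\eps .
\]
In particular, $\Delta_2(\Omega^{-1/2}U)\lesssim\eps$. Moreover,
\[
\Delta_2(\Omega^{-1/2}U)\asymp\frac{k+G}{\sqrt{kN}}
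\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $k\le\theta G$, for every configuration of points;
\item[(b)] $G\le\theta$, for every configuration of points;
\item[(c)] the clusters of Section \ref{sec:example}, for all $k$ and $G$.
\end{enumerate}
In case (a), the quadratic Wasserstein distance from $U$ to $\N(0,\Omega)$ has exact order $\{G^3/(kN)\}^{1/2}$.
\end{theorem}
\noindent The proof is in Appendix \ref{app:rate}. Since $\theta$ may be enlarged, case (a) includes every fixed $k$ and case (b) includes every fixed $G\ge3$.

\subsection{Test statistics}

\paragraph{Extremum test} This test refers $\max_gU_g$ to the maximum of a Gaussian vector, so it requires an approximation over rectangles.

\begin{theorem}\label{thm:max}
Let $Z\sim\N(0,\Omega)$. Suppose that either
\begin{enumerate}
\item[(a)] $k\le N^{1-\gamma}$ for a fixed $\gamma>0$, and $G^2\log^3G=o(kN)$; or
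\item[(b)] $\eps_*\log^{7/2}G\to0$.
\end{enumerate}
Then $|\p(U\in\mathcal A)-\p(Z\in\mathcal A)|\to0$ uniformly over all products of intervals $\mathcal A\subset\R^G$. The conclusion can fail with $k=1$, equal group sizes, and $G^2\log^3G\sim N$.
\end{theorem}
\noindent The proof is in Appendix \ref{app:max}.

\paragraph{Wald test} Inverting $\Omega$ magnifies a direction in which the linear parts in \eqref{eq:split} cancel. Normality of $U$ is therefore not enough for this test.

\begin{corollary}\label{cor:wald}
Fix $G\ge3$. For any sequence of configurations, $U^\top\Omega^{-1}U$ converges in distribution to $\chi^2_G$ if and only if $k=o(N)$.
\end{corollary}
\noindent This is proved with Theorem \ref{thm:rate}.

\section{Summary and remarks}\label{sec:summary}

\paragraph{Findings} Joint normality of the kNN counts is decided by one computable ratio, $\var(C_1)/(1+k/G)^2$. For fixed $k$, every direction is approximately Gaussian exactly when $G=o(N^{1/2})$, whereas the whole vector is close to Gaussian in Wasserstein distance exactly when $G=o(N^{1/3})$. For $k=\lfloor0.1N\rfloor$, fixed $G\ge3$ and unbounded continuous covariates, the Gaussian reference for the extremum test is justified. The Wald statistic should then be calibrated by permutation.

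\paragraph{Further research} We do not claim that the exponent $1/3$ in Theorem \ref{thm:iff} or the exponent $7/2$ in Theorem \ref{thm:max}(b) is optimal. Our constants also depend on the covariate dimension and on the ratio of the group sizes, so growing dimension and very unequal groups are not covered.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adamczak, R., Polaczyk, B. and Strzelecki, M. (2022). Modified log-Sobolev inequalities, Beckner inequalities and moment estimates. \emph{J. Funct. Anal.} 282. arXiv:2007.10209.
\item Athreya, S., Bhattacharya, B. B., Dahiya, Y., Das, K., Ghoshal, S., Maniyar, S. and Roy, E. S. (2026). Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215.
\item Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178.
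\item Chen, H. and Small, D. S. (2022). New multivariate tests for assessing covariate balance in matched observational studies. \emph{Biometrics} 78.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.
\item Dunipace, E. A. (2022). Graph-based tests for multivariate covariate balance under multi-valued treatments. arXiv:2207.10855.
\item Fang, X. and Koike, Y. (2023). From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.} 28.
\item Henze, N. (1988). A multivariate two-sample test based on the number of nearest neighbor type coincidences. \emph{Ann. Statist.} 16.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Huang, Z. and Sen, B. (2022). A kernel measure of dissimilarity between $M$ distributions. arXiv:2210.00634.
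\item Kanekar, R. R. (2025). Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719.
\item Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25.
\item Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173.
\item Ruan, Y. (2026). Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.
\item Schilling, M. F. (1986). Multivariate two-sample tests based on nearest neighbors. \emph{J. Amer. Statist. Assoc.} 81.
\item Song, H. and Chen, H. (2022). New graph-based multi-sample tests for high-dimensional and non-Euclidean data. arXiv:2205.13787.
\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5.
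\item Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.
\item Zhang, Y. and Xie, Q. (2026). Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.
\item Zhao, L., Bai, Z., Chao, C.-C. and Liang, W.-Q. (1997). Error bound in a central limit theorem of double-indexed permutation statistics. \emph{Ann. Statist.} 25.
\item Zhu, Y. and Chen, H. (2024). Limiting distributions of graph-based test statistics on sparse and dense graphs. \emph{Bernoulli} 30.
\end{list}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:moments}}\label{app:moments}

We start from the cone argument of Stone (1977). Partition the unit sphere of the covariate norm $\|\cdot\|$ into at most $c_d=7^d$ sets of diameter less than one. If the directions of $x,y\ne0$ lie in the same set and $\|x\|\le\|y\|$, then $\|y-x\|<(\|y\|-\|x\|)+\|x\|=\|y\|$. Hence, if two units choose $j$ as a neighbor and lie in the same cone at $X_j$, the farther one also chooses the nearer one. This gives the following property.
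\begin{quote}
($*$) The units that choose a given $j$ fall into at most $c_d$ classes. Each class has at most $k$ members, and $A_{ii'}\ge1$ for distinct members $i,i'$ of a class.
\end{quote}
Thus $|\delta_j|\le c_dk$ and $V\le c_dk^2N$, so $\sigma^2\lesssim\lambda(1+m)$.

At least $N/3$ units have $\delta_i\le k/2$, and some $j$ is chosen by at least $k/3$ of these. Keep those in the most frequent class. Since $1-2k/(N-1)-k/(N-2)\ge1/5$ for $N\ge32$, we obtain a set $\mathcal S$ with
\begin{equation}\label{eq:S}
k/(3c_d)\le|\mathcal S|\le k,\qquad B_{ii'}\ge1/5\quad\text{for distinct }i,i'\in\mathcal S .
\end{equation}
Now let
\[
\beta=\sum_{i<j}B_{ij}^2=\sum_{i<j}A_{ij}^2-\frac{2k^2N}{N-1}-\frac V{N-2}.
\]
The sum of the $A_{ij}^2$ lies between $kN$ and $2kN$, so $kN-Kk^2\le\beta\le2kN$. Using this when $k/N$ is small and \eqref{eq:S} otherwise gives $\beta\asymp kN$.

Because $B$ has zero row sums, $Q_h$ has mean zero given the group of any one unit. Hence $\cov(L_g,Q_h)=0$ for all $g,h$. For the same reason, the sums of $B_eB_{e'}$ over ordered pairs of edges $(e,e')$ of the complete graph that are equal, adjacent and disjoint are $\beta$, $-2\beta$ and $\beta$. Therefore
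\[
\var Q_g=\beta\,\frac{(n_g)_2(N-n_g)_2}{(N)_4},\qquad \cov(Q_g,Q_h)=\beta\,\frac{(n_g)_2(n_h)_2}{(N)_4}\quad(g\ne h).
\]
With $p_g=n_g/N$ and $\bar y=\sum_gp_gy_g$, the variance formula for a linear permutation statistic is
\begin{equation}\label{eq:varL}
\var\Big(\sum_gy_gL_g\Big)=\frac V{N-1}\sum_gn_g(y_g-\bar y)^2 .
\end{equation}
Since $\kappa_g\asymp1/G$ and $N-n_g\asymp N$, part (a) follows. For $g\ne h$, these formulas show that $\cov(C_g,C_h)$ is $(n_g)_2(n_h)_2$ times a factor free of $g,h$, and that it is $O(\sigma^2/G)$. This gives (b).

For (c), write
\[
\var\Big(\sum_gx_gQ_g\Big)=\frac\beta{(N)_4}\Big\{(N-1)\sum_g(n_g)_2(N-2n_g)x_g^2+\Big(\sum_g(n_g)_2x_g\Big)^2\Big\}.
\]
If $G\ge4\theta$, then $N-2n_g\ge N/2$ and the claim follows. If $3\le G<4\theta$, the right side is
\[
\beta\big\{|J^{1/2}\operatorname{diag}(x)J^{1/2}|^2+O(|x|^2/N)\big\},\qquad J=\operatorname{diag}(p)-pp^\top .
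\]
The leading form vanishes only if $\sum_gx_gy_gz_g=0$ for all $y,z$ with coordinate sum zero. Taking $y=\mathbf e_g-\mathbf e_h$ and $z=\mathbf e_g-\mathbf e_{h'}$ for distinct $g,h,h'$ forces $x_g=0$. So the form is positive definite, uniformly over the compact set of admissible $p$. \qed

\subsection{A coupling lemma}

All our upper bounds come from Lemma \ref{lem:couple} below. The plan is to exchange the groups of two units, bound the moments of the resulting change, and show that averages of such changes concentrate. We then convert these estimates into a coupling. An exchange affects only two groups, which keeps the bounds free of $G$.

In this subsection, $\lambda\ge1$, $q\ge2$ is an integer, and $\rho$ is either $\sqrt\lambda$ or $\sigma$. Define
\[
F=\Big(\frac{L_g}{G\sigma},\frac{Q_g}{\rho}\Big)_{g\le G}\in\R^{2G},\qquad \eta=\frac{1+m}\rho,\qquad \eta_q=b_q^2(1+q\eta^2)\eta .
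\]
We have $\eta\le3/2$. We also have $1/n\lesssim\eta^2$, by Lemma \ref{lem:moments}(a).

Divide $\{1,\dots,N\}$ into fixed blocks of slots $I_1,\dots,I_G$ of sizes $n_g$. Place unit $\pi(s)$ in slot $s$, where $\pi$ is a uniform permutation. For a transposition $\tau=(s\,t)$, let
\[
\nabla_\tau f=\nabla_{st}f=f(\pi\tau)-f(\pi),\qquad (\cD f)^2=\frac1N\sum_\tau(\nabla_\tau f)^2 .
\]
We use two known inequalities, both with absolute constants. First, every real function of $\pi$ satisfies
\begin{equation}\label{eq:APS}
\|f-\E f\|_q\lesssim\sqrt q\,\|\cD f\|_q
\end{equation}
(Adamczak, Polaczyk and Strzelecki, 2022; Proposition 4.8 of the arXiv version). Second, let $Y$ be a sum of draws without replacement from numbers in $[0,b]$, and let $v$ be its variance under sampling with replacement. Theorem 4 of Hoeffding (1963) and Bernstein's inequality give
\begin{equation}\label{eq:Bern}
\|Y-\E Y\|_q\lesssim\sqrt{qv}+qb .
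\end{equation}

Fix $g\ne h$ and put $I=I_g\cup I_h$. For all slots $s,t$, define
\begin{gather*}
\alpha_{st}=A_{\pi(s)\pi(t)},\qquad \nu_s=\sum_{t\in I}\alpha_{st},\qquad \zeta^g_s=\sum_{t\in I_g}\alpha_{st}-\kappa_g(2k+\delta_{\pi(s)}),\\
e_s=\frac{|\delta_{\pi(s)}|}{G\sigma}+\frac{|\zeta_s^g|+|\zeta_s^h|}\rho,\qquad w_s=\mathbf 1(s\in I)+\frac1G,\qquad \cE_j=\sum_sw_se_s^j .
\end{gather*}
Note that $\sum_sw_s\asymp n$ and $\nu_s\lesssim m+\rho e_s$. For $s\in I_g$ and $t\in I_h$,
\begin{equation}\label{eq:diff}
\nabla_{st}L_g=\delta_{\pi(t)}-\delta_{\pi(s)},\qquad \nabla_{st}Q_g=\zeta_t^g-\zeta_s^g-\alpha_{st}.
\end{equation}
The symmetric formulas hold for $h$, and the other groups do not change. Thus $|\nabla_{st}F|\lesssim e_s+e_t+\alpha_{st}/\rho$.

\begin{lemma}\label{lem:local}
We have $\|\cE_2\|_q\lesssim b_q^2(1+q\eta^2)$ and $\|\cE_4\|_q\lesssim\eta_q^2$.
\end{lemma}

\begin{proof}
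The numbers $\delta_i^2/(G\sigma)^2$ are $O(\eta^2)$ and sum to at most $G$. By \eqref{eq:Bern}, the first part of $e_s$ contributes $O(1+q\eta^2)$ to $\|\cE_2\|_q$ and $O(\eta^2(1+q\eta^2))$ to $\|\cE_4\|_q$. It remains to treat the $\zeta$ terms.

Suppose $m\ge1$, so that $b_q\asymp q$. Conditioning on $\pi(s)$ and using \eqref{eq:Bern} gives $\|\zeta_s^g\|_{4q}\lesssim b_q\sqrt m$. By Minkowski's inequality, the two contributions are at most constant multiples of $b_q^2nm/\rho^2\le b_q^2$ and $b_q^4nm^2/\rho^4\le b_q^4\eta^2$.

Suppose $m<1$. Then $|\zeta_s^g|+|\zeta_s^h|\lesssim\nu_s+m$, and $\sum_sw_sm^j\lesssim\lambda$ for $j\ge1$. With $H_j=\sum_sw_s\nu_s^j$, it suffices to prove
\begin{equation}\label{eq:H}
\|H_j\|_q\lesssim b_q^{j-1}(\lambda+qb_q),\qquad j=2,4 .
\end{equation}
Given $\pi(s)$, the variable $\nu_s$ is at most twice a hypergeometric count whose $l$th factorial moment is at most $(Km)^l$. The moments of this count are therefore bounded by those of a Poisson variable $Y$ with mean $Km$. We have $\E Y^{l+1}=Km\,\E(1+Y)^l$. Also $\E\exp\{Y\log(e+1/m)\}\lesssim1$, which gives $\|1+Y\|_{6q}\lesssim b_q$. Hence
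\[
\E H_{l+1}\le\lambda(Kb_q)^l,\qquad 1\le l\le6q .
\]
Put $x=\lambda+\|H_1\|_{2q}$. H\"older's inequality gives $H_j^{2q}\le H_1^{2q-1}H_{2q(j-1)+1}$. Taking square roots and applying Cauchy--Schwarz,
\begin{equation}\label{eq:H2}
\|H_j\|_q\lesssim b_q^{j-1}x,\qquad j=2,4 .
\end{equation}
Finally, $H_1=H+O(\lambda)$, where $H=\sum_{s,t\in I}\alpha_{st}$ has mean $O(\lambda)$. We have $|\nabla_{uv}H|\le2(\nu_u+\nu_v)$, and this difference vanishes unless $u$ or $v$ is in $I$. So $(\cD H)^2\lesssim H_2$. By \eqref{eq:APS} and \eqref{eq:H2}, $x\lesssim\lambda+\sqrt{qb_qx}$. Thus $x\lesssim\lambda+qb_q$, which proves \eqref{eq:H}.
\end{proof}

Let $\mathcal F(l)$ be the class of functions $\phi:\R^{2G}\to\R$ with $\phi(0)=0$ and $|\phi(x)-\phi(y)|\le l(|x|+|y|)|x-y|$. For any function $\phi$, define
\[
T_{gh}(\phi)=\frac1n\sum_{s\in I_g,\,t\in I_h}\phi(\nabla_{st}F).
\]
If $\phi(0)=0$, then $N^{-1}\sum_\tau\phi(\nabla_\tau F)=G^{-1}\sum_{g<h}T_{gh}(\phi)$.

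\begin{lemma}\label{lem:block}
We have $\|T_{gh}(|\cdot|^4)\|_q\lesssim\eta_q^2$. For $\phi\in\mathcal F(l)$, we have $\|\cD T_{gh}(\phi)\|_q\lesssim l\eta_q$.
\end{lemma}

\begin{proof}
By \eqref{eq:diff} and $\nu_s\lesssim m+\rho e_s$,
\[
T_{gh}(|\cdot|^4)\lesssim\cE_4+\frac1{n\rho^4}\sum_{s\in I}\nu_s\lesssim\cE_4+\eta^2(1+\cE_2).
\]
Lemma \ref{lem:local} gives the first claim.

For the second, take $l=1$ and write $T=T_{gh}(\phi)$. Only transpositions $(u\,v)$ with a slot in $I$, say $u\in I$, can change $T$. Put $z_s=(\alpha_{su}+\alpha_{sv})/\rho\le4/\rho$. By \eqref{eq:diff}, there are two kinds of terms in $T$.
\begin{itemize}
\item If $\{s,t\}$ avoids $\{u,v\}$, the transposition changes $\nabla_{st}F$ by $O(z_s+z_t)$.
\item If $s\in\{u,v\}$, then $|\nabla_{st}F|\lesssim e_u+e_v+z_u+e_t+z_t$ both before and after the transposition, with the right side evaluated before it. The case $t\in\{u,v\}$ is symmetric.
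\end{itemize}
Summing these bounds,
\begin{align*}
|\nabla_{uv}T|&\lesssim\frac1n\sum_{s,t\in I}(z_s+z_t)\Big(e_s+e_t+\frac1\rho\Big)+e_u^2+e_v^2+z_u^2+\frac1n\sum_{t\in I}(e_t^2+z_t^2)\lesssim\psi_u+\psi_v,\\
\psi_u&=\frac1\rho\sum_{s\in I}\alpha_{us}e_s+\frac{\nu_u}\rho\Big(\sqrt{\cE_2/n}+\frac1\rho\Big)+e_u^2+\frac{\cE_2}n .
\end{align*}
Therefore $(\cD T)^2\lesssim\sum_uw_u\psi_u^2$.

Let $f_s=e_s+m/\rho$. Then $\nu_s\lesssim\rho f_s$ and $\sum_uw_u\alpha_{us}\lesssim\rho f_s$. By Cauchy--Schwarz and the inequality $f_ue_s^2\le f_ue_u^2+f_se_s^2$, the first term of $\psi_u$ contributes at most a constant times
\[
\frac1\rho\sum_u\sum_{s\in I}w_u\alpha_{us}f_ue_s^2\lesssim\sum_uw_uf_u^2e_u^2\lesssim\cE_4+\eta^2\cE_2 .
\]
The second term contributes at most a constant times
\[
(\cE_2+nm^2/\rho^2)(\cE_2/n+\rho^{-2})\lesssim\eta^2(1+\cE_2)^2 ,
\]
and the last two contribute $O(\cE_4+\cE_2^2/n)$. Thus $(\cD T)^2\lesssim\cE_4+\eta^2(1+\cE_2)^2$, and Lemma \ref{lem:local} applies.
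\end{proof}

\begin{lemma}\label{lem:couple}
If $W=PF$ has identity covariance and $\|P\|_{\op}\le R$, then $\Delta_q(W)\lesssim R^2q\eta_q$.
\end{lemma}

\begin{proof}
We adapt the Hermite expansion of Bonis (2020) and Fang and Koike (2023), and the flow of Otto and Villani (2000).

\emph{Step 1: an identity.} Summing over transpositions, and using $\sum_i\delta_i=0$ and the zero row sums of $B$, gives
\[
\sum_\tau\nabla_\tau L_g=-NL_g,\qquad \sum_\tau\nabla_\tau Q_g=-2(N-1)Q_g .
\]
Let $\Lambda$ be diagonal, with entry $1$ for each $L$ coordinate and $2(N-1)/N$ for each $Q$ coordinate. Put
\[
D_\tau=P\nabla_\tau F,\qquad \Gamma_\tau=P\Lambda^{-1}\nabla_\tau F,\qquad \mathbf S=\frac1{2N}\sum_\tau\Gamma_\tau D_\tau^\top .
\]
Then $N^{-1}\sum_\tau\Gamma_\tau=-W$. The map $\pi\mapsto\pi\tau$ preserves the law of $\pi$, reverses the sign of $\nabla_\tau F$, and fixes $W+D_\tau/2$. In particular, $\E\,\Gamma_\tau D_\tau^\top=-2\E\,\Gamma_\tau W^\top$, so $\E\mathbf S=\mathbf I$.

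Let $\xi$ be an independent standard Gaussian vector and let $r>0$. Set
\[
\ell=R^{-1}\sqrt{r/q},\qquad \chi(x)=\min\{1,(2-|x|/\ell)_+\},\qquad \chi_\tau=\chi(\nabla_\tau F).
\]
For bounded measurable $f$, the function $\tilde f(w)=\E f(w+\sqrt r\xi)$ is entire. Its directional derivatives are
\[
\partial_x^j\tilde f(w)=r^{-j/2}\,\E\big[f(w+\sqrt r\xi)\langle x^{\otimes j},\mathbf h_j(\xi)\rangle\big],
\]
where $\mathbf h_j$ is the $j$th Hermite tensor. The symmetry above gives
\[
\E\big[\Gamma_\tau\chi_\tau\,(\tilde f-\tfrac18\partial_{D_\tau}^2\tilde f)(W+D_\tau/2)\big]=0 .
\]
We expand about $W$, using
\[
(1-y^2/8)e^{y/2}=1+\frac y2+\sum_{j\ge3}\vartheta_j\frac{y^j}{j!},\qquad \vartheta_j=2^{-j}\Big\{1-\binom j2\Big\}\in[-1,1].
\]
Summing over $\tau$, and noting that $f$ is arbitrary, we obtain
\begin{equation}\label{eq:score}
\E[W-\xi/\sqrt r\mid W+\sqrt r\xi]=\E[\mathcal R_r\mid W+\sqrt r\xi],
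\end{equation}
where
\begin{align*}
\mathcal R_r={}&\frac{(\mathbf S-\mathbf I)\xi}{\sqrt r}-\frac1N\sum_\tau(1-\chi_\tau)\Gamma_\tau-\frac1N\sum_\tau(1-\chi_\tau)\Gamma_\tau\frac{D_\tau^\top\xi}{2\sqrt r}\\
&+\sum_{j\ge3}\frac{\vartheta_j}{j!\,r^{j/2}}\,\frac1N\sum_\tau\chi_\tau\Gamma_\tau\langle D_\tau^{\otimes j},\mathbf h_j(\xi)\rangle .
\end{align*}

\emph{Step 2: the remainder.} Put $\bar\eta=R^2\eta_q$. We claim that every unit vector $a$ satisfies
\begin{equation}\label{eq:rem}
\|a^\top\mathcal R_r\|_q\lesssim q\bar\eta\,r^{-1/2}+q^{3/2}\bar\eta^2r^{-3/2}.
\end{equation}
Let $a_g$ be the length of the two coordinates of $P^\top a$ that belong to group $g$, so that $\sum_ga_g^2\le R^2$. If $\tau$ exchanges slots of groups $g$ and $h$, then $|a^\top\Gamma_\tau|\le(a_g+a_h)|\nabla_\tau F|$. For random variables with $\|Y_{gh}\|_q\le y$, Minkowski's inequality gives
\begin{equation}\label{eq:avg}
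\Big\|\Big\{\sum_g\Big(\frac1G\sum_{h\ne g}(a_g+a_h)Y_{gh}\Big)^2\Big\}^{1/2}\Big\|_q\le2Ry .
\end{equation}
We also use Gaussian hypercontractivity conditionally on $\pi$: for a fixed tensor $\mathcal T$,
\[
\|\langle\mathcal T,\mathbf h_j(\xi)\rangle\|_q\le q^{j/2}\sqrt{j!}\,|\mathcal T| .
\]

For the first term of $\mathcal R_r$, write $\mathbf S=P\{(2G)^{-1}\sum_{g<h}\mathbf S^{gh}\}P^\top$. Here $\mathbf S^{gh}$ is supported on the four coordinates of groups $g$ and $h$, and its entries have the form $T_{gh}(\phi)$ with $\phi\in\mathcal F(1)$. Lemma \ref{lem:block}, \eqref{eq:APS} and \eqref{eq:avg} give $\|\,|(\mathbf S-\mathbf I)^\top a|\,\|_q\lesssim\sqrt q\,\bar\eta$. This term therefore contributes $O(q\bar\eta/\sqrt r)$.

In direction $a$, the second term is $-\Psi$, where $\Psi=G^{-1}\sum_{g<h}T_{gh}(\phi_{gh})$. Each $\phi_{gh}$ is $1-\chi$ times a linear form of norm at most $a_g+a_h$. It is odd, so $\E\Psi=0$, and it belongs to $\mathcal F((a_g+a_h)/\ell)$. A transposition changes at most $2G$ of the summands, so
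\[
(\cD\Psi)^2\le\frac2G\sum_{g<h}\{\cD T_{gh}(\phi_{gh})\}^2 .
\]
Lemma \ref{lem:block} and \eqref{eq:APS} now give $\|\Psi\|_q\lesssim\sqrt q\,R\eta_q/\ell=q\bar\eta/\sqrt r$.

The remaining terms involve the tensors $\mathcal T_j=N^{-1}\sum_\tau\omega(\nabla_\tau F)(a^\top\Gamma_\tau)D_\tau^{\otimes j}$, with $\omega=1-\chi$ for $j=1$ and $\omega=\chi$ for $j\ge3$. Factor out $P^{\otimes j}$ and split the first tensor index by group. This gives
\[
|\mathcal T_j|\le R^j\Big\{\sum_g\Big(\frac1G\sum_{h\ne g}(a_g+a_h)\,T_{gh}(\omega|\cdot|^{j+1})\Big)^2\Big\}^{1/2}.
\]
We have $(1-\chi(x))|x|^2\le|x|^4/\ell^2$, and $\chi(x)|x|^{j+1}\le(2\ell)^{j-3}|x|^4$ for $j\ge3$. By Lemma \ref{lem:block} and \eqref{eq:avg}, $\|\,|\mathcal T_j|\,\|_q\lesssim R^{j+1}(2\ell)^{j-3}\eta_q^2$ in both cases. These terms contribute at most a constant times $(q/r)^{3/2}\bar\eta^2\sum_j2^j/\sqrt{j!}$. This proves \eqref{eq:rem}.

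\emph{Step 3: the coupling.} Let $Y_r=(W+\sqrt r\xi)/\sqrt{1+r}$. Its laws solve the continuity equation with velocity
\[
v_r(y)=\E\Big[\frac{dY_r}{dr}\,\Big|\,Y_r=y\Big]=-\frac{\E[\mathcal R_r\mid Y_r=y]}{2(1+r)^{3/2}},
\]
where the second equality is \eqref{eq:score}. The velocity is a linear combination of $y$ and $\E[W\mid Y_r=y]$. Since $W$ takes finitely many values, $v_r$ is smooth and globally Lipschitz in $y$, locally uniformly in $r>0$. Hence, for any $r_0>0$, the solution of
\[
d\tilde Y_r/dr=v_r(\tilde Y_r),\qquad \tilde Y_{r_0}=Y_{r_0},
\]
has the law of $Y_r$ for all $r\ge r_0$ (Villani, 2003, Theorem 5.34). By \eqref{eq:rem} and Jensen's inequality, $\tilde Y_r$ converges in $L^q$ as $r\to\infty$. Its limit $Z$ is standard Gaussian and does not depend on $a$. Take $r_0=q\bar\eta^2$. Then
\[
\sqrt{1+r_0}\,\|a^\top(Y_{r_0}-Z)\|_q\le\int_{r_0}^\infty\frac{\|a^\top\mathcal R_r\|_q}{1+r}\,dr\lesssim q\bar\eta .
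\]
Finally, $W-Z=\sqrt{1+r_0}(Y_{r_0}-Z)+(\sqrt{1+r_0}-1)Z-\sqrt{r_0}\,\xi$. In direction $a$, the last two terms have $L^q$ norm $O(\sqrt{qr_0})=O(q\bar\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iff}}\label{app:iff}

Necessity rests on the following lemma. It shows that a dense kNN graph produces moments that grow faster than Gaussian moments.

\begin{lemma}\label{lem:heavy}
Suppose $\liminf k/N>0$ and $n\to\infty$. There is $c'>0$ such that, for every $q\ge2$ and every real sequence $x_N$,
\[
\liminf\ \|Q_1+x_NL_1\|_q/n\ge c'q .
\]
\end{lemma}

\begin{proof}
Take $\mathcal S$ from \eqref{eq:S}. Put $s=|\mathcal S|$ and $t=\sum_{i,j\in\mathcal S}B_{ij}\ge(s)_2/5$. Let $Y$ be the number of units of $\mathcal S$ in group 1. It is hypergeometric with variance of order $n$, so its standardization $\hat Y$ converges to $\N(0,1)$. The conditional mean $\E[L_1\mid Y]$ is affine in $Y$, and the zero row sums of $B$ give
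\[
\E[Q_1\mid Y]=\frac t2\Big\{\frac{(Y)_2}{(s)_2}-\frac{2Y(n_1-Y)}{s(N-s)}+\frac{(n_1-Y)_2}{(N-s)_2}\Big\}.
\]
The coefficient of $Y^2$ is at least $1/10$. By Jensen's inequality, $\|Q_1+x_NL_1\|_q\ge\var(Y)\|f_N(\hat Y)\|_q/10$ for a monic quadratic $f_N$.

The second divided difference of $f_N$ equals one, so $|f_N|$ cannot be below $q/3$ at three points with mutual distances at least $\sqrt q$. Thus $|f_N|\ge q/3$ throughout one of the intervals $[-3\sqrt q,-2\sqrt q]$, $[-\sqrt q,\sqrt q]$ and $[2\sqrt q,3\sqrt q]$. Each has standard normal probability at least $e^{-Kq}$. Hence $\liminf\|f_N(\hat Y)\|_q\ge e^{-K}q/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
By Lemma \ref{lem:moments}(a), condition (iii) says that $\eps_*\to0$, and we always have $\eps_*^2\gtrsim1/\lambda$.

\emph{The bound.} Since $\|\Omega\|_{\op}\lesssim1$, we may assume that $\eps_*$ is small, and hence that $\lambda\ge1$. Take $\rho=\sigma$. By \eqref{eq:split}, $U=P_0F$ with $\|P_0\|_{\op}\lesssim1$. For $0<\omega<1$, let $\Pi$ project onto the eigenspaces of $\Omega$ with eigenvalue at least $\omega$. On the range of $\Pi$, Lemma \ref{lem:couple} applies to $W=\Omega^{-1/2}\Pi U$ with $R\lesssim\omega^{-1/2}$. Multiply the resulting Gaussian vector by $\Omega^{1/2}$ and add an independent $\N(0,(\mathbf I-\Pi)\Omega)$ vector. We obtain $Z\sim\N(0,\Omega)$ with
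\begin{equation}\label{eq:proj}
\sup_{|a|=1}\|a^\top\Pi(U-Z)\|_q\lesssim q\eta_q/\omega,\qquad \eta=\eps_* .
\end{equation}
Also $\|a^\top(\mathbf I-\Pi)(U-Z)\|_2\le2\sqrt\omega$. Taking $q=2$ and $\omega=\eps_*^{2/3}$ gives $\Delta_2(U)\lesssim\eps_*^{1/3}$. So (iii) implies (i), and (i) clearly implies (ii).

\emph{Necessity.} Assume (ii). Since $C_1$ is an integer, $\sigma\to\infty$. Suppose $\eps_*$ is bounded below along a subsequence. Along it, $m\to\infty$ and $\sqrt{nm}\le\sigma=O(m)$. Hence $k/N=m/n$ is bounded below, $n\to\infty$ and $\sigma=O(n)$. Lemma \ref{lem:heavy} gives $\liminf\|U_1\|_q\ge c''q$ for all $q$, with $c''>0$ free of $q$. On the other hand, Lemma \ref{lem:couple} with $W=U_1$ shows that each moment of $U_1$ is bounded. By (ii), $\|U_1\|_q$ then converges to the Gaussian value, which is at most $\sqrt q$. This is a contradiction for large $q$.

\emph{The explicit condition.} Condition (iii) implies $\lambda\to\infty$, that is, $G^2=o(kN)$. If $\lambda\to\infty$ and $k=o(N)$, then $\eps_*\le\eps\to0$.

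In the i.i.d.\ case, it remains to treat subsequences with $\lambda\to\infty$ and $k/N\to\kappa>0$. We work on the probability-one event that the points are distinct and the strong law holds for every centered ball of integer radius. Choose such a ball, of radius $\varrho$, with probability above $1-\kappa/4$. Eventually fewer than $k/2$ points lie outside it, and every point inside it has all its neighbors within distance $2\varrho$. Each point of norm greater than $3\varrho$ then has in-degree below $k/2$. Such points make up a positive limiting fraction of the sample, so $\liminf V/N^3>0$. Thus $\eps_*=O(n^{-1/2})$, which tends to zero because $n^2\ge\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate} and Corollary \ref{cor:wald}}\label{app:rate}

\emph{Upper bound.} Take $\rho=\sqrt\lambda$. For $x\in\R^G$, put $y_g=\kappa_gx_g$. Since $\sum_gL_g=0$,
\[
\sum_gx_g(C_g-\E C_g)=\sum_g(y_g-\bar y)L_g+\sum_gx_gQ_g .
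\]
The right side is a linear form in $F$ whose coefficient vector depends linearly on $x$. The squared length of that vector is
\[
\Big(\frac VG+G^2\lambda\Big)\sum_g(y_g-\bar y)^2+\lambda|x|^2\lesssim\frac VG\sum_g(y_g-\bar y)^2+\lambda|x|^2\lesssim\var\Big(\sum_gx_gC_g\Big),
\]
by \eqref{eq:varL} and Lemma \ref{lem:moments}(c). Hence $W=\Omega^{-1/2}U$ equals $PF$ with $\|P\|_{\op}\lesssim1$, and Lemma \ref{lem:couple} gives the upper bound. As $\eps\le3/2$, it also follows that each moment of $a^\top W$ is bounded uniformly over $N$ and unit vectors $a$.

For the lower bounds, it suffices to find one standardized combination of the counts whose Wasserstein distance from $\N(0,1)$ is at least $c\eps$.

\emph{Bounded $m$.} Here $\sigma^2\asymp\lambda\asymp\eps^{-2}$, with constants depending also on the bound for $m$. So $U_g$ lies on a shifted lattice with spacing of order $\eps$. The $L^2$ distance from a standard normal variable to such a lattice is at least $c\eps$. Thus $\|U_g-Z_g\|_2\gtrsim\eps$ for every $g$ and every coupling with $Z\sim\N(0,\Omega)$. This proves (a). Summing the squared upper and lower bounds over $g$ shows that the Wasserstein distance has order $\sqrt G\eps$, as claimed. In cases (b) and (c), we may now assume that $m$ exceeds a large constant, so that $\eps\asymp m/\sqrt\lambda$.

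\emph{Third moments.} Let $Y=a^\top W$ with $|a|=1$, and let $Z_0\sim\N(0,1)$. Under any coupling,
\begin{equation}\label{eq:skew}
|\E Y^3|\le\|Y-Z_0\|_2\,\|Y^2+YZ_0+Z_0^2\|_2\lesssim\|Y-Z_0\|_2 .
\end{equation}
Give a pair of units weight $x_g$ if both are in group $g$, and weight zero if their groups differ. Then $\E(\sum_gx_gQ_g)^3$ is one eighth of the sum, over $i_1,\dots,i_6$, of $B_{i_1i_2}B_{i_3i_4}B_{i_5i_6}$ times the expected product of three weights. That expectation depends only on which indices coincide.

M\"obius inversion on partitions of the six indices rewrites this in terms of sums in which the indices within each block are equal and are otherwise unrestricted. Such a sum vanishes if a block is a singleton or contains both indices of one factor of $B$. The surviving partitions are four triple edges and eight triangles. Therefore
\begin{equation}\label{eq:third}
\E\Big(\sum_gx_gQ_g\Big)^3=\mu_*\sum_{i,j}B_{ij}^3+(\mu_0-3\mu_1+3\mu_2-\mu_3)\tr B^3 .
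\end{equation}
Here $\mu_0,\dots,\mu_3$ are the expected products of weights over a triangle, a three-edge path, a two-edge path with a disjoint edge, and three disjoint edges. The coefficient $\mu_*$ is a fixed linear combination of expected products of three weights. Note that $\sum_{i,j}|B_{ij}|^3\lesssim kN$.

\emph{Case (c).} Now $\delta=0$, so $C_1-\E C_1=Q_1$. For $x=\mathbf e_1$, we have $|\mu_*|\lesssim G^{-2}$, and the coefficient of $\tr B^3$ is $(n_1)_3(N-n_1)_3/(N)_6\asymp G^{-3}$. The matrix $B$ has $N/(k+1)-1$ eigenvalues that are at least $2k$, and the rest lie in $[-2,0]$. So $\tr B^3\gtrsim Nk^2$, and $\E Q_1^3\ge\lambda(cm-K)$. For large $m$ this gives $\E U_1^3\gtrsim\eps$, and \eqref{eq:skew} applies.

\emph{Case (b).} Consider
\[
Q_*=\sum_g(C_g-\E C_g)/\kappa_g=\sum_gQ_g/\kappa_g,\qquad \var Q_*\asymp kN,
\]
and let $Y_*=Q_*/\sqrt{\var Q_*}$. For $x_g=1/\kappa_g$, we have $\mu_*=O(1)$, $\mu_0=G+O(1/N)$, and $\mu_j=1+O(1/N)$ for $j=1,2,3$. The coefficient of $\tr B^3$ in \eqref{eq:third} is thus $G-1+O(1/N)$.

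Counting ordered pairs within the classes of ($*$) and using Cauchy--Schwarz gives $\tr A^3\ge Nk(k/c_d-1)$. The entries of $A-B$ are $O(k/N)$, and both matrices have absolute row sums $O(k)$. Hence $\tr B^3=\tr A^3+O(k^3)$. For $K\le k\le cN$, we conclude that $\E Y_*^3\gtrsim\sqrt{k/N}$, and \eqref{eq:skew} applies.

It remains to treat $k\ge cN$. The sum of $B_{ij}$ over pairs outside group 1 equals $Q_1$. Given the members of group 1, each $Q_g$ with $g\ne1$ therefore has conditional mean $Q_1(n_g)_2/(N-n_1)_2$. By Jensen's inequality, $\|Q_*\|_q\ge\|Q_1\|_q$. Along any sequence with $G$ bounded and $k/N$ bounded below, Lemma \ref{lem:heavy} now gives a constant $c''>0$ with
\begin{equation}\label{eq:heavy}
\liminf\|Y_*\|_q\ge c''q\qquad\text{for all }q\ge2 .
\end{equation}
Since the moments of $Y_*$ are bounded, no such sequence can converge to $\N(0,1)$. The distance of $Y_*$ from $\N(0,1)$ is thus bounded below, uniformly over configurations, for large $N$. This completes the proof of Theorem \ref{thm:rate}.

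\emph{The Wald statistic.} If $G$ is fixed and $k=o(N)$, then $\eps\to0$, so $|W|^2$ converges to $\chi^2_G$. Conversely, suppose this convergence holds. Since $|Y_*|\le|W|$ and all moments are bounded, $\limsup\|Y_*\|_q\le\sqrt{Gq}$. By \eqref{eq:heavy}, no subsequence can have $k/N$ bounded below. \qed

\subsection{Proof of Theorem \ref{thm:max}}\label{app:max}

Nazarov's inequality states that a centered Gaussian vector $Y\in\R^p$, $p\ge2$, with unit variances satisfies
\[
\p(Y\le y+t\mathbf 1)-\p(Y\le y)\le Kt\sqrt{\log p}\qquad(y\in\R^p,\ t>0)
\]
(Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). Applying it to $(Z,-Z)$ shows that it suffices to find couplings with $\max_g|U_g-Z_g|=o_p((\log G)^{-1/2})$.

Either hypothesis implies $\eps_*\to0$, so Theorem \ref{thm:iff} handles subsequences with $G$ bounded. Suppose then that $G\to\infty$. Use the coupling \eqref{eq:proj} with $\omega=1/2$ and $q=\lceil2\log G\rceil$.

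By Lemma \ref{lem:moments}(b), $\Omega$ eventually has at most one eigenvalue below $1/2$. If $v$ is a corresponding unit eigenvector, then $|v_g|/2\le\sum_{h\ne g}|\Omega_{gh}v_h|\lesssim G^{-1/2}$. So the largest absolute coordinate of $(\mathbf I-\Pi)(U-Z)$ is $O_p(G^{-1/2})$. By Markov's inequality, the largest absolute coordinate of $\Pi(U-Z)$ is $O(q\eta_q)$, except with probability at most $Ge^{-q}\le1/G$.

It remains to check that $\eta_q\log^{3/2}G\to0$, where $\eta=\eps_*$. Under (b), this follows from $b_q\le1+q$. Under (a), if $G/k\ge N^{\gamma/4}$, then $b_q$ is bounded and $\eps_*\le2G/\sqrt{kN}=o(\log^{-3/2}G)$. Otherwise $\eps_*\le(1+G/k)\sqrt{k/N}\le2N^{-\gamma/4}$, which dominates all logarithmic factors.

For the counterexample, take the clusters of Section \ref{sec:example} with $k=1$. Let $G\to\infty$ through even values, and let every group have size $n=\lfloor G\log^3G\rfloor$. The variable $Y=C_1/2$ has mean $\mu=(n)_2/\{2(N-1)\}\sim\frac12\log^3G$ and variance $\mu\{1+O(1/G)\}$. Counting subsets that contain exactly $j$ complete pairs gives
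\[
\frac{\p(Y=j+1)}{\p(Y=j)}=\frac{(n-2j)(n-2j-1)}{4(j+1)(N/2-n+j+1)} .
\]
On the support of $Y$, this ratio is at most $2\mu/(j+1)$. For $j\le\log^4G$, it equals $\{1+O(G^{-1}\log G)\}\mu/(j+1)$. Hence $\p(Y=j)\sim e^{-\mu}\mu^j/j!$ uniformly for $j\le\log^4G$.

Choose $x$ with $\p(\N(0,1)\le-x)=1/G$. Then $x\sim\sqrt{2\log G}$ and $x^3/(6\sqrt\mu)\to2/3$. Cram\'er's expansion for the lower Poisson tail gives
\[
\p(U_1\le-x)\sim G^{-1}\exp\{-x^3/(6\sqrt\mu)\}.
\]
By the union bound, $\limsup\p(\min_gU_g\le-x)\le e^{-2/3}<0.52$.

The coordinates of $Z$ have common correlation $\omega=(n)_2/(N-n)_2=O(G^{-2})$. We may write $Z_g=\sqrt{1-\omega}\,\xi_g+\sqrt\omega\,\xi_0$ with independent standard normal $\xi_0,\dots,\xi_G$. Hence $\p(\min_gZ_g\le-x)\to1-e^{-1}>0.63$. The approximation therefore fails on the rectangle $(-x,\infty)^G$. \qed

\end{document}
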